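# A dichotomy for Fréchet change point detection in Wasserstein and other additive spaces

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Assumption 1.** *The observations $Z_1,\dots,Z_T$ are independent elements of a separable metric space $(\Omega,d)$. For fixed $0=\gamma_0<\gamma_1<\dots<\gamma_{k+1}=1$ with $k\ge1$, we have $Z_i\sim F_j$ whenever $\lfloor\gamma_{j-1}T\rfloor<i\le\lfloor\gamma_jT\rfloor$. The laws $F_j$ have compact support, and $F_j\ne F_{j+1}$. The transform $\psi:[0,\infty)\to\mathbb R$ is continuous with $\psi(0)=0$. The trimming satisfies $\delta_T\to0$ and $T\delta_T\ge2$.*

For compactly supported signed measures of total mass zero, put
$$q(\xi,\xi')=-\iint\psi(d(x,y))\,d\xi(x)\,d\xi'(y),\qquad q(\xi)=q(\xi,\xi).$$
The energy distance is $\mathcal E(F,G)=q(F-G)$. The kernel $\psi(d)$ is *negative definite* if $q\ge0$. By continuity, it suffices to test finitely supported $\xi$.

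Let $\hat{\mathcal E}_t$ be twice the average of $\psi(d(Z_i,Z_j))$ over $i\le t<j$, minus its averages over $i<j\le t$ and over $t<i<j$. Define
$$\hat Q_t=\frac{t(T-t)}T\hat{\mathcal E}_t,\qquad \hat\tau\in\operatorname*{argmax}_{T\delta_T\le t\le T(1-\delta_T)}\hat Q_t. \tag{1}$$

Matteson and James (2014) introduced this estimator for Euclidean data. The note *Consistency part for Fréchet change point detection*, called the source note below, carries it to metric spaces on which $d^\alpha$ is strictly negative definite. Its example of object-valued data is univariate distributions under the Wasserstein distance.

For multivariate distributions, the Wasserstein distance is not Hilbertian (Peyré and Cuturi (2019), Section 8.3). There are two natural responses. One is to look for a better transform $\psi$. The other is to use a statistic that does not rely on negative definiteness, such as ball divergence (Pan et al. (2018)) or distance profiles (Dubey and Zheng (2023); Dubey et al. (2024)). We show that, on the following class of spaces, neither response gives a population signal for every change once $d^p$ fails to be negative definite.

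**Assumption 2.** *There are $p\ge1$ and a dense set $\Omega_0\subset\Omega$ with the following property. For every finite $Y\subset\Omega_0$ and all $a_j\ge0$ with $\sum_ja_j\le1$, some map $\Phi:Y^{\mathbb N}\to\Omega$ satisfies*
$$d^p(\Phi(y),\Phi(y'))=\sum_{j\ge1}a_j\,d^p(y_j,y_j'). \tag{2}$$

We call such a space *additive*. Our main result, Theorem 1, is a dichotomy for additive spaces. Either $d^p$ is negative definite and (1) is consistent with $\psi(r)=r^{p/2}$, or some change between two mutually singular laws leaves the law of every row of the distance matrix exactly unchanged. For the Wasserstein space $\mathcal P_p(\mathbb R^m)$, the first case occurs if and only if $m=1$ and $p\le2$.

We need three lemmas. Write $F^s=F_j$ for $\gamma_{j-1}<s\le\gamma_j$, and set
$$S(s)=\int_0^sF^u\,du-s\int_0^1F^u\,du,\qquad f(s)=\frac{q(S(s))}{s(1-s)},\qquad f(0)=f(1)=0.$$

**Lemma 1.** *Under Assumption 1, $f$ is continuous and $\max_{2\le t\le T-2}|\hat Q_t/T-f(t/T)|\to0$ a.s. Hence the distance from $\hat\tau/T$ to the set of maximizers of $f$ tends to zero a.s.*

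*Proof.* See the Appendix. □

**Lemma 2.** *The following spaces are additive.*

1. *The Wasserstein space $(\mathcal P_p(\mathbb R^m),W_p)$, for all $m\ge1$ and $1\le p<\infty$.*
2. *The space $L^p([0,1];\mathcal M)$ of curves in any separable metric space $\mathcal M$.*
3. *With $p=2$, the covariance operators on an infinite-dimensional separable Hilbert space, under the Bures–Wasserstein distance $d^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$.*

*Proof.* See the Appendix. □

**Lemma 3.** *Give $\mathbb R^2/\{\pm1\}$ the metric $d_C(z,z')=\min(|z-z'|,|z+z'|)$. If $\psi$ is as in Assumption 1 and has a continuous positive derivative on $(0,\infty)$, then $\psi(d_C)$ is not negative definite.*

*Proof.* See the Appendix. □

Lemma 3 is in the spirit of the theorem of Venet (2019) for cylinders. The cone embeds isometrically in $\mathcal P_p(\mathbb R^2)$ by $z\mapsto\frac12(\delta_z+\delta_{-z})$, and in the Bures–Wasserstein space by $z\mapsto zz^\top$.

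## 2 Single Change Point

Here $k=1$ and $\gamma=\gamma_1$. Row $i$ of the distance matrix is $(d(Z_i,Z_j))_{j\le T}$. A *row statistic* is a sum $\sum_ig_i(\text{row }i)$, where the Borel functions $g_i$ may depend on $T$ and on the candidate split. Examples are $\hat Q_t$ for every $\psi$, ball divergence, the unweighted distance profile scan, and the number of directed nearest neighbour edges crossing the split.

Call $(F,G)$ a *blind pair* if $F$ and $G$ are mutually singular, compactly supported laws such that:

- for every $x$ in the support of $F+G$, the distance $d(x,Z)$ has the same law for $Z\sim F$ as for $Z\sim G$;
- for every $T$ and every assignment of the laws $F,G$ to independent $Z_1,\dots,Z_T$, each row has the same law as when all the observations follow $F$.

Under a change from $F$ to $G$, every integrable row statistic then has exactly its no-change expectation, at every split and every sample size.

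We first build an abstract space carrying a blind pair. Fix an odd integer $L$. For $r\ge0$, *epoch* $r$ consists of the integers $rL\le\ell<(r+1)L$, and for these we write $\ell^*=(r+1)L$. Define $\rho_\ell\downarrow0$ by
$$\rho_0=1,\qquad \rho_\ell-\rho_{\ell+1}=2^{-r-1}/L\quad\text{for $\ell$ in epoch }r.$$

Consider a rooted tree in which each node $v$ has a level $\ell(v)$, the root having level $0$. For a node of level $\ell$, put $N=2^\ell$ and $\omega=1/(N(N+1))$. Its children are as follows.

| Child | Indices | Weight | Level |
|---|---|---|---|
| spoke $(i,j)$ | $0\le i\le N,\ 1\le j\le N$ | $\omega$ | $\ell+1$ |
| hub $i^-$ | $0\le i\le N$ | $-\omega$ | $\ell^*$ |
| twin $i^+$ | $0\le i\le N$ | $\omega$ | $\ell^*$ |

The hub $i^-$ is *adjacent* to the $N$ spokes $(i,j)$ and to the $N$ other hubs. There are no other adjacencies.

Let $\mathcal X$ be the compact space of infinite paths from the root, and let $[v]$ be the set of paths through $v$. Put $D(x,x)=0$. If $x\ne x'$ part at a node of level $\ell$ and enter its children $u$ and $u'$, put
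$$D(x,x')=\begin{cases}\rho_{\ell+1}&\text{if $u$ and $u'$ are adjacent},\\ \rho_{\ell^*}&\text{if }\{u,u'\}=\{i^-,i^+\}\text{ for some }i,\\ \rho_\ell&\text{otherwise.}\end{cases} \tag{3}$$

**Lemma 4.** *For every node $v$, there is a finite signed measure $\sigma_v$ on $[v]$ whose image under $D(x,\cdot)$ is the unit mass at $\rho_{\ell(v)}$, for every $x\in[v]$.*

*Proof.* See the Appendix. □

The hubs and spokes come from Davies (1971), who constructed a compact metric space on which balls do not determine measures. That space was made for the purpose. Our task is to place such a space isometrically inside a given one, about which we know only additivity and a single violation of negative definiteness, however slight. The twins and epochs are added to make this possible: each path meets at most one hub per epoch.

The next lemma turns one violation into arbitrary small perturbations of a partition metric. For a finite $Y\subset\Omega_0$, call a kernel on $\mathcal X$ *representable with weight $a$* if it equals $\sum_ja_jd^p(g_j(x),g_j(x'))$ for maps $g_j:\mathcal X\to Y$ and numbers $a_j\ge0$ with sum $a$. For a finite partition $W$ of $\mathcal X$, let $\Delta_W(x,x')$ indicate that $x$ and $x'$ lie in different cells.

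**Lemma 5.** *Suppose that $d^p$ is not negative definite. There are a finite $Y\subset\Omega_0$ and constants $c_0,\theta>0$ with the following property. Let $W$ be a finite partition refining $V$. Let $M=\sum_i\lambda_iu_i\otimes u_i$ be a finite sum, where $u_i:V\to[-1,1]$ and $\sum_i|\lambda_i|\le\theta$. If $M(v,v)=0$ for every $v\in V$, then $\Delta_W+M$ is representable with weight $1/c_0$.*

*Proof.* See the Appendix. □

**Proposition 1.** *Under Assumption 2, suppose that $d^p$ is not negative definite, and take $L\ge(18/\theta)^2$. For every $b\in(0,c_0]$, there is a map $\Psi:\mathcal X\to\Omega$ with $d^p(\Psi(x),\Psi(x'))=bD(x,x')$.*

*Proof.* See the Appendix. □

**Theorem 1.** *Under Assumptions 1 and 2 with one change point, exactly one of the following holds.*

**(I)** *The kernel $d^p$ is negative definite. Then, with $\psi(r)=r^{p/2}$, we have $\hat\tau/T\to\gamma$ a.s. for all compactly supported $F_1\ne F_2$.*

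**(II)** *The kernel $d^p$ is not negative definite. Then:*

- *(a) $\Omega$ carries a blind pair.*
- *(b) For every $\psi$ such that $\psi(d)\not\equiv0$, there are finitely supported $F_1,F_2$ with $\mathcal E(F_1,F_2)<0$. For these laws, $\min(\hat\tau,T-\hat\tau)/T\to0$ a.s.*

*Proof.* See the Appendix. □

**Corollary 1.** *The space $\mathcal P_p(\mathbb R^m)$ is in case (I) if and only if $m=1$ and $p\le2$. The space $L^2([0,1];\mathcal M)$ is in case (I) if and only if $\mathcal M$ is isometric to a subset of a Hilbert space. The covariance operators of Lemma 2 are in case (II).*

*Proof.* See the Appendix. □

So, on an additive space, if every change between compactly supported laws moves the mean of some row statistic, then a single energy statistic already locates every such change.

Part (b) overlaps with known results. The nonembeddability theorems of Naor and Schechtman (2007), for $p=1$ and $m\ge2$, and of Andoni et al. (2018), for $p>1$ and $m\ge3$, exclude negative definite powers of $W_p$. The main new statement is (a), which needs exact cancellation at every radius and at every centre in the support.

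Part (a) has two limits. It concerns rows one at a time, and says nothing about their joint law. Also, in Wasserstein space our blind pair consists of random smooth densities with unbounded support. We do not know whether a blind pair exists for distributions on a cube. There we can prove a positive result if all centres are allowed, in the manner of the theorem of Preiss and Tišer (1991) that balls determine measures on separable Banach spaces.

**Theorem 2.** *Let $F$ and $G$ be laws of random probability densities on $[0,1]^m$ whose supremum norms have finite moments of every order. Suppose that $W_2(\nu,\cdot)$ has the same law under $F$ and $G$ for every probability measure $\nu$ on $[0,1]^m$. Then $F=G$.*

*Proof.* See the Appendix. □

In particular, such laws cannot form a blind pair when the support of $F+G$ is the whole Wasserstein space of the cube.

## 3 Multiple Change Point

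One might hope that (1) remains reliable without negative definiteness, provided that all segments are at positive energy distance from one another. It does not.

**Theorem 3.** *Under Assumption 1, let $\psi>0$ on $(0,\infty)$.*

1. *Suppose that $\psi(d)$ is negative definite and $\mathcal E(F_j,F_{j+1})>0$ for all $j$. Then $\min_{1\le j\le k}|\hat\tau/T-\gamma_j|\to0$ a.s.*
2. *Suppose that $\psi(d)$ is not negative definite. Then there are finitely supported $F_1,\dots,F_5$, with $\mathcal E(F_i,F_j)>0$ for all $i\ne j$, such that for the change points $\frac15,\frac25,\frac35,\frac45$ we have $\hat\tau/T\to\frac12$ a.s. Moreover, $f$ is positive at $\frac12$ and at all four change points.*

*Proof.* See the Appendix. □

Part 1 is the convexity argument of Matteson and James (2014) and the source note, included to complete the equivalence. Assumptions 3 and 4 of the source note amount to positivity of $f$ at the change points. Part 2 shows that they cannot replace negative definiteness.

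**Corollary 2.** *Let $\Omega$ consist of the centred nondegenerate bivariate Gaussian distributions, under $W_2$. The conclusion of Theorem 3(2) holds whenever $\psi$ has a continuous positive derivative on $(0,\infty)$. This includes $r^\alpha$ and $1-e^{-\lambda r^\alpha}$ for all $\alpha,\lambda>0$.*

*Proof.* The closure of $\Omega$ contains the laws $N(0,zz^\top)$, which form the cone of Lemma 3. Negative definiteness passes to closures, so it fails on $\Omega$. □

## Appendix

*Proof of Lemma 1.* The kernel is bounded on the union of the supports. Changing one observation therefore changes $\hat Q_t/T$ by at most $C/T$, uniformly in $t$. McDiarmid's inequality, a union bound over $t$ and the Borel–Cantelli lemma give $\max_t|\hat Q_t-\mathbb E\hat Q_t|/T\to0$ a.s.

For $s=t/T$, the averages of $F^u$ over $[0,s]$ and $[s,1]$ differ by $S(s)/(s(1-s))$. Their energy distance differs from $\mathbb E\hat{\mathcal E}_t$ by $O(1/t+1/(T-t))$, because of rounding and the omitted diagonal terms. Thus $\mathbb E\hat Q_t/T=f(t/T)+O(1/T)$ uniformly. Finally, $|f(s)|\le Cs(1-s)$, so $f$ is continuous on $[0,1]$. The last assertion follows from uniform convergence and $\delta_T\to0$. □

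*Proof of Lemma 2.* For (1), let $\Omega_0$ be the measures with smooth compactly supported densities. Suppose that the members of $Y$ are supported in the ball $B_0$ of radius $R$ about the origin, and fix $y_0\in Y$. For $j\ge1$, put $T_j(z)=8^j(z+8Re_1)$, $B_j=T_j(B_0)$ and $w_j=a_j8^{-jp}$. Define
$$\Phi(y)=\Big(1-\sum_{j\ge1}w_j\Big)y_0+\sum_{j\ge1}w_j\,(T_j)_\#y_j .$$
This measure has a smooth density and a finite $p$th moment.

The distance from each ball $B_j$, $j\ge0$, to all the others is at least its diameter. In any coupling of $\Phi(y)$ and $\Phi(y')$, the mass leaving $B_j$ equals the mass entering it. Matching these two masses inside $B_j$ costs no more than the outgoing transport did. We may therefore restrict to couplings that preserve each ball, which gives (2).

For (2), run a time-rescaled copy of $y_j$ on the $j$th of a sequence of disjoint intervals of lengths $a_j$. Use a fixed constant value on the remainder.

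For (3), identify the Hilbert space with a countable direct sum of copies of itself, and take $\Phi(y)=\bigoplus_ja_jy_j$. The formula for $d^2$ is homogeneous of degree one and additive over blocks. □

*Proof of Lemma 3.* For $a_j=1+j/n$, let
$$\xi=\sum_{j=1}^n\big(\delta_{(a_j,1/n)}-\delta_{(a_j,-1/n)}\big),$$
and obtain $\xi'$ by exchanging the two coordinates. For signs $s,s'$,
$$d_C^2\big((a_i,s/n),(s'/n,a_j)\big)=a_i^2+a_j^2+2/n^2-2|s'a_i+sa_j|/n.$$
These numbers lie in $[1,10]$ for large $n$. They are larger for opposite signs than for equal signs, by at least $4/n$. Summing over $i,j$ gives $q(\xi,\xi')\ge cn$ for some $c>0$.

On the other hand,
$$q(\xi)=q(\xi')=2\sum_{i,j}\Big[\psi\big(\sqrt{(i-j)^2+4}\,/n\big)-\psi(|i-j|/n)\Big].$$
Fix $\epsilon>0$. Since $\sqrt{l^2+4}\le l+2$ for $l\ge0$, telescoping bounds the contribution of $|i-j|\le\epsilon n$ by $8n\psi(\epsilon+2/n)$. Each remaining term is $O_\epsilon(n^{-2})$. Hence $q(\xi)=o(n)$, and $q(\xi-\xi')<0$ for large $n$. □

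*Proof of Lemma 4.* At a node of level $\ell$, the weights of the children sum to $1$, and their absolute values sum to $1+2^{1-\ell}$. For a descendant $u$ of $v$, let $\sigma_v([u])$ be the product of the weights along the path from $v$ to $u$, excluding $v$. These values are additive on cylinders. Levels increase strictly along paths, so the total variation at every depth is at most $\prod_{\ell\ge0}(1+2^{1-\ell})\le e^4$. By the Riesz representation theorem, they define a signed measure with $\|\sigma_v\|\le e^4$.

Fix $x\in[v]$, and write $\ell=\ell(v)$. Let $\varepsilon_v$ be the image of $\sigma_v$ under $D(x,\cdot)$, minus $\delta_{\rho_\ell}$. Let $u$ be the child of $v$ through which $x$ passes, with weight $w_u$.

The child $u$ contributes $w_u(\delta_{\rho_{\ell(u)}}+\varepsilon_u)$ to the image. Each other child contributes its weight at the value given by (3). There are three cases.

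- If $u$ is a spoke, its mass $\omega$ at $\rho_{\ell+1}$ cancels the mass of its hub.
- If $u$ is a twin, its mass $\omega$ at $\rho_{\ell^*}$ cancels the mass of its hub.
- If $u$ is a hub, its mass $-\omega$ at $\rho_{\ell^*}$ cancels the mass of its twin. At $\rho_{\ell+1}$, its $N$ spokes cancel the $N$ other hubs.

In each case the remaining children have total weight $1$ and sit at $\rho_\ell$. Thus $\varepsilon_v=w_u\varepsilon_u$. Since $|w_u|\le\frac12$ and $\|\varepsilon_u\|\le e^4+1$, iteration along $x$ gives $\varepsilon_v=0$. □

*Proof of Lemma 5.* Write $B(\xi,\xi')=\iint d^p\,d\xi\,d\xi'$. By density, some finite $Y\subset\Omega_0$ carries a zero-mass measure $\xi_+$ with $B(\xi_+,\xi_+)>0$. A difference $\xi_-$ of two distinct point masses in $Y$ has $B(\xi_-,\xi_-)<0$.

Let $P$ be uniform on $Y$, and put $c_0=B(P,P)>0$. Rescale $\xi_\pm$ so that their atoms have absolute mass at most $1/|Y|$ and $B(\xi_\pm,\xi_\pm)=\pm\theta c_0$ for some $\theta>0$.

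By adding a term with $u_i=0$, we may assume that $\sum_i|\lambda_i|=\theta$. Draw $i$ with probability $|\lambda_i|/\theta$, and independently draw a fair sign $\epsilon$. Then
$$P_v=P+\epsilon\,u_i(v)\,\xi_{\operatorname{sgn}\lambda_i}$$
is a probability measure for each $v\in V$. Averaging over $\epsilon$ removes the cross terms, so
$$\mathbb E\,B(P_v,P_{v'})=c_0(1+M(v,v')).$$

Given $(i,\epsilon)$, assign to each cell of $W$ an independent point with law $P_v$, where $v$ is the cell of $V$ containing it. This defines a random map $g:\mathcal X\to Y$ with finitely many outcomes. We claim that
$$\mathbb E\,d^p(g(x),g(x'))=c_0(\Delta_W+M)(x,x').$$
For points in different cells of $W$, this is the previous display. For points in the same cell, both sides vanish because $M(v,v)=0$. Dividing by $c_0$ proves the lemma. □

*Proof of Proposition 1.* We split $D$ into kernels of the form covered by Lemma 5.

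*Step 1: decomposition.* Define $U$ by (3), but with the value $\rho_\ell$ for adjacent children as well. This is the ultrametric of the tree obtained by inserting a node of level $\ell^*$ above each pair $\{i^-,i^+\}$. Let $W_\ell$ be the finite partition into the classes of the equivalence relation $U<\rho_\ell$. Telescoping gives
$$U=\sum_{\ell\ge0}(\rho_\ell-\rho_{\ell+1})\Delta_{W_\ell}.$$

Let $A_r(x,x')$ indicate that $x$ and $x'$ part at a node whose level is in epoch $r$, and enter adjacent children. Put $A_{-1}=0$. Then $D=U-\sum_{r\ge0}2^{-r-1}L^{-1}A_r$. Spread the $r$th correction equally over the $L$ levels of epoch $r+1$. Writing $r(\ell)$ for the epoch of $\ell$, we obtain
$$D=\sum_{\ell\ge0}(\rho_\ell-\rho_{\ell+1})\Big(\Delta_{W_\ell}-\frac2LA_{r(\ell)-1}\Big). \tag{4}$$

Each path passes through exactly one node of level $(r+1)L$. These nodes form a finite partition $V_r$. The kernel $A_r$ is a matrix on $V_r$ with zero diagonal. Points in different cells of $V_r$ have $U\ge\rho_{(r+1)L}$, so $W_\ell$ refines $V_r$ throughout epoch $r+1$.

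*Step 2: the size of $A_r$.* We show that $A_r=\sum_i\lambda_iu_i\otimes u_i$ with $|u_i|\le1$ and $\sum_i|\lambda_i|\le9\sqrt L$. The tool is sign rounding, familiar from proofs of Grothendieck's inequality.

Every hub whose parent lies in epoch $r$ is itself a member of $V_r$. Attach independent fair signs to these hubs, and a separate independent family of signs to their parents. For such a hub $v$, let $a(v)$ be its sign and $a'(v)$ its parent's sign. Set $a=a'=0$ on the rest of $V_r$. The hub–hub adjacencies in $A_r$ then form the matrix $\mathbb E[a'\otimes a'-a\otimes a]$.

For $v'\in V_r$, let $H(v')$ be the set of these hubs that are adjacent to a spoke on the path from the root to $v'$, including $v'$. It has at most $L$ members. Add up their signs, padding the sum to exactly $L$ terms with further independent signs. Let $\beta(v')$ be the sign of this sum. Then
$$\mathbb E[a(v)\beta(v')]=\kappa\,\mathbb 1\{v\in H(v')\},\qquad \kappa=L^{-1}\mathbb E|\Sigma|,$$
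where $\Sigma$ is a sum of $L$ independent fair signs. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{L/3}.$$

With $u_\pm=(a\pm\beta)/2$, we have $a\otimes\beta+\beta\otimes a=2(u_+\otimes u_+-u_-\otimes u_-)$. Therefore
$$A_r=\mathbb E[a'\otimes a'-a\otimes a]+\frac2\kappa\,\mathbb E[u_+\otimes u_+-u_-\otimes u_-].$$
The absolute coefficients sum to at most $2+4\sqrt{3L}\le9\sqrt L$, however many children the nodes have.

*Step 3: embedding.* Since $18/\sqrt L\le\theta$, Lemma 5 represents each kernel $\Delta_{W_\ell}-\frac2LA_{r(\ell)-1}$ in (4) with weight $1/c_0$, always using the same set $Y$. The coefficients in (4) sum to $1$. Hence $bD$ is representable with weight $b/c_0\le1$, say by maps $g_j$. Take $\Psi(x)=\Phi((g_j(x))_j)$, with $\Phi$ from Assumption 2. □

*Proof of Theorem 1.* With one change, $S(s)=(\min(s,\gamma)-s\gamma)(F_1-F_2)$. Thus, for $0<s<1$,
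$$f(s)=\mathcal E(F_1,F_2)\min\Big\{(1-\gamma)^2\frac s{1-s},\ \gamma^2\frac{1-s}s\Big\}. \tag{5}$$

*Case (I).* By Schoenberg (1938), a kernel vanishing on the diagonal is negative definite exactly when it is the squared distance between images in a Hilbert space. So $(\Omega,d^{p/2})$ embeds isometrically in a separable Hilbert space. There, the energy distance of the norm is positive between any two distinct laws with finite first moments (Lyons (2013), Theorem 3.16). Hence $\gamma$ is the unique maximizer of (5), and Lemma 1 applies.

*Case (II)(a).* The map $\Psi$ of Proposition 1 is continuous and injective on the compact space $\mathcal X$. We identify $\mathcal X$ with its image.

Take the children $0^+$ and $0^-$ of the root, and put
$$K=[0^+]\cup[0^-],\qquad \sigma=\sigma_{0^+}-\sigma_{0^-}.$$
The measure $\sigma$ is nonzero and has total mass zero. For $x\in K$, both $\sigma_{0^+}$ and $\sigma_{0^-}$ have image $\delta_{\rho_L}$ under $D(x,\cdot)$. For the cylinder containing $x$ this is Lemma 4, and for the other it is (3).

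Let $F$ and $G$ be the positive and negative parts of $\sigma$, divided by their common mass. They are mutually singular and supported in $K$. For each $x\in K$, they have the same image $P_x$ under $d(x,\cdot)$.

The two subtrees have roots of equal level, so they are identical. Exchanging them gives an isometric involution $\iota$ of $K$ with $\iota_\#\sigma=-\sigma$. Thus $\iota_\#F=G$, and consequently $P_{\iota x}=P_x$.

Given $Z_i=x$, the off-diagonal entries of row $i$ are independent with law $P_x$, whichever laws the other observations follow. The random measure $P_{Z_i}$ has the same law under $F$ and $G$, because $P_{\iota x}=P_x$. Hence $(F,G)$ is blind.

*Case (II)(b).* We show that a negative definite $\psi(d)$ must vanish identically. Fix $b\in(0,c_0]$, embed $\mathcal X$ by Proposition 1, and write $\phi(s)=\psi((bs)^{1/p})$.

Every $\ell\ge0$ is the level of some node. For the children of such a node, put $\xi=\sigma_{0^+}-\sigma_{0^-}$. As in part (a), $q(\xi)=0$. Choose $x$ through the spoke $(0,1)$ and $x'$ through the spoke $(1,1)$. The Cauchy–Schwarz inequality for $q$, together with (3), gives
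$$0=q(\xi,\delta_x-\delta_{x'})=\phi(\rho_{\ell+1})-\phi(\rho_\ell).$$
By continuity, $\phi(1)=\phi(0)=0$. As $b$ is arbitrary, $\psi$ vanishes on $[0,c_0^{1/p}]$.

For $y,y'\in\Omega_0$, apply (2) with $a_1=\dots=a_n=1/n$, and change the coordinates from $y$ to $y'$ one at a time. This gives a chain with steps of length $n^{-1/p}d(y,y')$, whose endpoints are at distance $d(y,y')$. By Schoenberg's theorem, $\sqrt{\psi(d)}$ satisfies the triangle inequality. Taking $n$ large gives $\psi(d(y,y'))=0$, and density gives $\psi(d)\equiv0$.

Consequently, if $\psi(d)\not\equiv0$, some finitely supported zero-mass $\xi$ has $q(\xi)<0$. Let $F_1$ and $F_2$ be its normalized positive and negative parts. By (5), the maximizers of $f$ are $0$ and $1$, and Lemma 1 finishes the proof. □

*Proof of Corollary 1.* For $m=1$, $W_p^p$ is the integral of the $p$th power of the absolute difference of the quantile functions. It is negative definite for $p\le2$, because $|s-s'|^p$ is.

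For $p>2$ and any $m$, give the point masses at $0,e_1,2e_1$ the weights $1,-2,1$. With $\psi(r)=r^p$, this gives $q=8-2^{p+1}<0$. For $m\ge2$ and any $p$, use Lemma 3 and the embedding stated after it. The same lemma covers covariance operators.

For curves, $d^2$ is negative definite if and only if $d_{\mathcal M}^2$ is. One direction follows by integration, and the other by restricting to constant curves. Schoenberg's theorem completes the proof. □

*Proof of Theorem 2.* Put $\sigma=F-G$, and let $h(\mu,\nu)=\max_\pi\int\langle y,z\rangle\,d\pi$, the maximum being over couplings of $\mu$ and $\nu$. Let $\nu$ be finitely supported in $[0,\infty)^m$. For small $t\ge0$, its dilate $\nu^t$ lies in the cube, and
$$W_2^2(\mu,\nu^t)-t^2\int|z|^2d\nu=\int|y|^2d\mu-2t\,h(\mu,\nu).$$
For each $l\ge1$, the $l$th power of this expression has $\sigma$-integral zero. The coefficient of $t^l$ gives
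$$\int h(\mu,\nu)^l\,d\sigma(\mu)=0. \tag{6}$$

*Step 1: perturbations that do not interact.* Let $K(\mu)$ be the supremum norm of the density of $\mu$. The distribution function $H$ of the first coordinate is $K(\mu)$-Lipschitz. Fix $n$, and let $\mu_i$ be the conditional law on the slab $\{(i-1)/n<H(y_1)\le i/n\}$.

Fix a set $I\subset\{1,\dots,n\}$ of size $l$ with no two consecutive members, together with $u_i\in[0,1]^m$ and $s_i\in[0,1]$ for $i\in I$. For $J\subset I$ and small $\epsilon>0$, define $\nu_J$ as follows. Put mass $1/n$ at each $ie_1$, and for $i\in J$ move mass $s_i/n$ from $ie_1$ to $ie_1+\epsilon u_i$. Call the one or two atoms with index $i$ *group $i$*. Set
$$A=h(\mu,\nu_\emptyset),\qquad g_i=h(\mu,\nu_{\{i\}})-A.$$

Any two points $(y,z),(y',z')$ in the support of an optimal coupling satisfy $\langle y'-y,z'-z\rangle\ge0$. If $z'$ is in a later group than $z$, this gives $y_1'\ge y_1-m\epsilon$. Counting the masses of the earlier and later groups shows that every $y$ sent to group $i$ satisfies
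$$\frac{i-1}n-K(\mu)m\epsilon\le H(y_1)\le\frac in+K(\mu)m\epsilon. \tag{7}$$

Suppose that $K(\mu)m\epsilon<1/(2n)$. For each $j\notin I$, cut the cube at $H(y_1)=(j-\frac12)/n$. By (7), earlier groups receive mass only from the left of this cut, and later groups only from the right. The single atom $je_1$ receives mass $1/(2n)$ from each side.

The transport problem therefore separates into subproblems with fixed marginals, each involving at most one member of $I$. It follows that $h(\mu,\nu_J)=A+\sum_{i\in J}g_i$, and so
$$\sum_{J\subset I}(-1)^{l-|J|}h(\mu,\nu_J)^l=l!\prod_{i\in I}g_i.$$
By the moment assumption, the excluded $\mu$ have $|\sigma|$-measure $o(\epsilon^l)$. Both sides are bounded, so (6) gives
$$\int\prod_{i\in I}(g_i/\epsilon)\,d\sigma\longrightarrow0\qquad(\epsilon\downarrow0). \tag{8}$$

*Step 2: the limit.* For a probability measure $\lambda$ on the cube, let $R(\lambda;u,s)$ be the maximum of $\int\langle u,y\rangle\,d\lambda'$ over measures $0\le\lambda'\le\lambda$ of mass $s$. This is the integral over $[1-s,1]$ of the quantile function of $\langle u,y\rangle$. It is bounded and weakly continuous in $\lambda$.

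Sending each slab to its own group is optimal at $\epsilon=0$, and shows that $g_i/\epsilon\ge R(\mu_i;u_i,s_i)/n$. Conversely, (7) shows that the moved atom receives mass at most $2K(\mu)m\epsilon$ from outside its slab. Hence
$$g_i/\epsilon\le R(\mu_i;u_i,s_i)/n+2K(\mu)m^2\epsilon.$$
Since $0\le g_i/\epsilon\le m$, dominated convergence in (8) gives
$$\int\prod_{i\in I}R(\mu_i;u_i,s_i)\,d\sigma(\mu)=0. \tag{9}$$

*Step 3: identification.* Let $\mu^r$ be the conditional law given $H(y_1)=r$, and put $R_\mu(r,u,s)=R(\mu^r;u,s)$. Along dyadic $n$, martingale convergence shows that $\mu_{\lceil nr\rceil}\to\mu^r$ weakly for almost every $r$. This also makes $\mu\mapsto R_\mu$ a Borel map into $L^2([0,1]^{m+2})$.

Distinct $r_1,\dots,r_l$ eventually lie in distinct, nonconsecutive slabs. By (9), Fubini's theorem and dominated convergence,
$$\int\prod_{j=1}^lR_\mu(r_j,u_j,s_j)\,d\sigma(\mu)=0$$
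for almost all arguments. Hence, for every $\varphi\in L^2$, the bounded variable $\langle R_\mu,\varphi\rangle$ has the same moments under $F$ and $G$. So $R_\mu$ has the same law under both.

For almost every $r$, the function $R_\mu$ determines the moments of $\langle u,y\rangle$ under $\mu^r$ for almost every $u$, and therefore determines $\mu^r$. Thus it determines $\mu=\int_0^1\mu^r\,dr$. An injective Borel map between standard Borel spaces has a Borel inverse on its image, so $F=G$. □

*Proof of Theorem 3.* For part 1, on each segment write $S(s)=(1-s)A+sB$ with zero-mass measures $A$ and $B$. Then
$$f(s)=q(A)\frac{1-s}s+q(B)\frac s{1-s}+2q(A,B).$$
This is strictly convex unless $q(A)=q(B)=0$, in which case it vanishes by the Cauchy–Schwarz inequality.

The null vectors of $q$ form a subspace, and the span of the $S(s)$ contains $F_1-F_2$. Since $q(F_1-F_2)>0$, it follows that $\max f>0$. The maximum is therefore attained only at change points, and Lemma 1 applies.

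For part 2, choose a finite set on which $q$ takes a negative value. It also takes positive values there, on differences of point masses. Diagonalizing $q$ gives zero-mass measures $\xi_\pm$ with $q(\xi_\pm)=\pm\epsilon$ and $q(\xi_+,\xi_-)=0$, for any $\epsilon>0$. Let $P$ be uniform on the set, and put
$$F_j=P+a_j\xi_++0.7\,|a_j|\,\xi_-,\qquad (a_1,\dots,a_5)=(-1,5,0,-5,1).$$
After scaling $\xi_\pm$ down sufficiently, these are probability measures. For $i\ne j$, we have $\mathcal E(F_i,F_j)\ge0.51\,\epsilon\,(a_i-a_j)^2>0$.

With $x=5s$, write $5S(s)=S_+\xi_++S_-\xi_-$, so that
$$f(s)=\epsilon\,\frac{S_+^2-S_-^2}{x(5-x)}.$$
This function is symmetric about $x=5/2$, and the coefficients are as follows.

| Range of $x$ | $S_+$ | $S_-$ |
|---|---|---|
| $[0,1]$ | $-x$ | $-0.98x$ |
| $[1,2]$ | $5x-6$ | $1.82x-2.8$ |
| $[2,3]$ | $4$ | $4.2-1.68x$ |

Let $g(x)=S_+^2-S_-^2-2.56\,x(5-x)$.

- On $(0,1]$, $g(x)=0.0396x^2-2.56\,x(5-x)<0$.
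- On $[1,2]$, $g$ is a convex quadratic with $g(1)<0$ and $g(2)=-0.0656$, so it is negative.
- On $[2,3]$, $g(x)=-0.2624\,(x-5/2)^2$.

Hence $f$ has its unique maximum $2.56\,\epsilon$ at $s=\frac12$. The table also gives $f>0$ at $x=1,2$, and by symmetry at $x=3,4$. Lemma 1 completes the proof. □

## REFERENCES

Andoni, A., A. Naor, and O. Neiman (2018). Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure 51*, 657–700.

*Consistency part for Fréchet change point detection* (n.d.). Manuscript.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika 18*, 157–160.

Dubey, P., Y. Chen, and H.-G. Müller (2024). Metric statistics: Exploration and inference for random objects with distance profiles. *Annals of Statistics 52*, 757–792.

Dubey, P. and M. Zheng (2023). Change point detection for random objects using distance profiles. arXiv preprint.

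Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability 41*, 3284–3305.

Matteson, D. S. and N. A. James (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association 109*, 334–345.

Naor, A. and G. Schechtman (2007). Planar earthmover is not in $L_1$. *SIAM Journal on Computing 37*, 804–826.

Pan, W., Y. Tian, X. Wang, and H. Zhang (2018). Ball divergence: Nonparametric two sample test. *Annals of Statistics 46*, 1109–1137.

Peyré, G. and M. Cuturi (2019). Computational optimal transport. *Foundations and Trends in Machine Learning 11*, 355–607.

Preiss, D. and J. Tišer (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika 38*, 391–397.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society 44*, 522–536.

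Venet, N. (2019). Nonexistence of fractional Brownian fields indexed by cylinders. *Electronic Journal of Probability 24*.
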